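# A short proof of the risk bound for drift estimation in inhomogeneous stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Genon-Catalot estimate the drift $b(t,x)$ of a diffusion from $N$ independent paths by truncated least squares. Their main theorem bounds the empirical risk by a squared bias, a variance term $2\sigma_1^2m_1m_2/(NT)$ and a remainder $C/(NT)$. We prove this theorem, for the same estimator and with the same bias and variance terms, by leaving out one path at a time. The proof uses the Itô isometry and elementary linear algebra. It needs no equivalence between empirical and integral norms, no fourth moment and no imported matrix concentration theorem. It also removes several assumptions and shows that the factor 2 can be replaced by $1+o(1)$.

*Keywords:* Diffusion process, Least squares, Leave-one-out, Nonparametric estimation, Projection method.

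*2020 MSC:* Primary 62G05, Secondary 62M05.

## 1. Introduction

Drift estimation from independent copies of a diffusion, observed over a fixed time interval, has been studied by several methods. See Comte and Genon-Catalot [4] for projection estimators, Denis *et al.* [7] for ridge estimators, and Marie and Rosier [11] for kernel estimators. Comte and Genon-Catalot [5] extended the projection method to the model

$$dX_i(t)=b(t,X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\quad i\in\{1,\dots,N\},\tag{1}$$

where the Brownian motions $W_i$ are independent and the paths are observed on $[0,T]$. Their central result, [5, Theorem 1], is a risk bound on a fixed projection space, from which their rates of convergence follow. This note gives a simpler proof of it.

The difficulty lies in the variance term. It has the form $M^\top V^{-1}M$, where $M$ is a vector of stochastic integrals and $V$ is a Gram matrix built from the same paths. Unlike in ordinary regression, one cannot condition on the design, because the design determines the noise.

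The proofs known to us for such truncated estimators (see [4, 5] and Comte and Marie [6]) follow Cohen *et al.* [3] and replace $V$ by $\mathbb EV$ on an event where the two are comparable. In [5] this splits the risk into four terms. The event is controlled by the two-sided matrix Chernoff inequality of Tropp [13], which rests on Lieb's concavity theorem. On its complement, one needs a fourth moment of $M$, the Burkholder–Davis–Gundy inequality and a growth condition on the bases. For the probability of truncation, the reader is referred to [4].

Our argument differs in two respects.

- We never compare $V$ with $\mathbb EV$ in the variance term. Removing path $i$ from $V$ makes it independent of the noise of that path, and the resulting error is absorbed by the quantity being bounded (Lemma 1). This removes the comparison event and all the work on its complement.
- If truncation occurs, it still occurs after removing a path. Its cost therefore factorizes, and a crude one-sided eigenvalue bound is enough (Lemma 2). We prove that bound in full.

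Several ingredients come from earlier work. We keep from [5] the use of Pythagoras' theorem and the bound on the Gram matrix of one path. Leave-one-out arguments are well known for ridge regression with independent observations: see Koren and Levy [8], Vaškevičius and Zhivotovskiy [16], and Mourtada and Rosasco [12]. Lemma 1 adapts them to whole paths, and its last step is the trace argument of [12, Lemma 2]. Regularizing $V^{-1}$ on an event where $V$ is large is standard in system identification (see *e.g.* Tu *et al.* [15]), where it is followed by an exponential martingale bound involving a log-determinant. Lemma 2 is a weak form of the matrix Chernoff bound, proved by the iteration of Ahlswede and Winter [1]. We replace their use of the Golden–Thompson inequality by a scalar Taylor expansion, transferred to traces as in Mackey *et al.* [10, Section 3.4].

Sections 2 and 3 set out the assumptions and the estimator, and Section 4 states the risk bound. As a complement, Section 5 recovers the minimax lower bound of [5]. Section 6 concludes. The proofs are in Section 7, and the trace inequality is proved in Section 8.

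## 2. Assumptions

Fix $0\le\epsilon<T$ and a Borel set $A\subset\mathbb R$. Put $\mathbf I=[\epsilon,T]\times A$ and $b_{\mathbf I}=b\mathbf 1_{\mathbf I}$. Define

$$\|h\|_N^2=\frac1{NT}\sum_{i=1}^N\int_\epsilon^Th^2(t,X_i(t))\,dt,\qquad \|h\|_p^2=\mathbb E\|h\|_N^2,$$

and let $\langle\cdot,\cdot\rangle_N$ be the bilinear form associated with $\|\cdot\|_N$. We assume the following.

- **[A1]** Equation (1) has a unique strong solution, so that the pairs $(X_i,W_i)$ are i.i.d.
- **[A2]** $\sigma^2\le\sigma_1^2$ on $\mathbf I$, and $\|b_{\mathbf I}\|_p<\infty$.

Both follow from Assumption [H1] of [5]. That assumption includes the bound on $\sigma^2$, as well as the usual local Lipschitz and linear growth conditions, which give [A1] and $\sup_{t\le T}\mathbb EX_1^2(t)<\infty$. The risk bound will not use the ellipticity and differentiability conditions in [H1], nor Assumption [H2] of [5] on the growth of the bases.

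## 3. Definition of the estimator

**Notation.** We write $|y|$ for the Euclidean norm and $\mathrm{Id}$ for the identity matrix. For symmetric matrices, $S\preceq S'$ means that $S'-S$ is nonnegative. Inversion reverses this order on positive definite matrices. We set $\|S^{-1}\|_{\rm op}=+\infty$ if $S$ is singular.

Let $(\varphi_j)_{0\le j<m_1}$ and $(\psi_k)_{0\le k<m_2}$ be orthonormal systems of bounded functions in $\mathbb L^2([\epsilon,T])$ and $\mathbb L^2(A)$, with $\psi_k=0$ outside $A$. Set

$$\mathbf m=(m_1,m_2),\qquad D=m_1m_2,\qquad n=NT>1,\qquad L=\sup_{x\in A}\sum_k\psi_k^2(x).$$

The quantity $L$ is denoted $L_\psi(m_2)$ in [5]. Any larger number would serve equally well.

Let $f(t,x)\in\mathbb R^D$ be the vector with entries $\varphi_j(t)\psi_k(x)$, and let $\mathcal S_{\mathbf m}$ be the span of these entries. Define

$$\widehat\Theta=\frac1n\sum_{i=1}^N\int_\epsilon^T(ff^\top)(t,X_i(t))\,dt,\qquad \Theta=\mathbb E\widehat\Theta,\qquad \widehat C=\frac1n\sum_{i=1}^N\int_\epsilon^Tf(t,X_i(t))\,dX_i(t).$$

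When $\widehat\Theta$ is invertible, the least squares estimator on $\mathcal S_{\mathbf m}$ is $\widehat b_{\mathbf m}=f^\top\widehat\Theta^{-1}\widehat C$. The estimator of [5] is its truncation $\widetilde b_{\mathbf m}=\widehat b_{\mathbf m}\mathbf 1_\Lambda$, where

$$\Lambda=\Big\{D\le n,\ \ L\|\widehat\Theta^{-1}\|_{\rm op}\le2\mathfrak c_r\frac n{\log n}\Big\},\qquad \mathfrak c_r=\frac{3\log(3/2)-1}{2+2r}.\tag{2}$$

The stability condition, numbered (20) in [5], is

$$D\le n,\qquad L\|\Theta^{-1}\|_{\rm op}\le\mathfrak c_r\frac n{\log n}.\tag{3}$$

## 4. Empirical risk for fixed $\mathbf m$

**Theorem 1.** *Assume [A1], [A2] and (3), with $r>7$. Then*

$$\mathbb E\|\widetilde b_{\mathbf m}-b_{\mathbf I}\|_N^2\le\inf_{h\in\mathcal S_{\mathbf m}}\|h-b_{\mathbf I}\|_p^2+\frac{2\sigma_1^2m_1m_2}{NT}+\frac C{NT}.\tag{4}$$

*One may take $C=2\|b_{\mathbf I}\|_p^2+\sigma_1^2/\log n_0$, where $n_0$ is the smallest integer multiple of $T$ exceeding 1. If $NT\ge e$, the last term of (4) may be replaced by $2\|b_{\mathbf I}\|_p^2/(NT)^4$.*

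The constant $C$ depends on neither $N$ nor $\mathbf m$. The case $\epsilon=0$ contains [5, Theorem 1], and the case $\epsilon>0$ is the one used for the rates in [5, Section 5].

A remark in [5] expresses the variance term through the matrix

$$\Theta_{\sigma^2}=\frac1T\,\mathbb E\int_\epsilon^T(\sigma^2ff^\top)(t,X_1(t))\,dt.$$

Our method gives that form too, and it improves the leading constant.

**Proposition 1.** *Under the assumptions of Theorem 1, the quantity $2\sigma_1^2m_1m_2$ in (4) may be replaced by*

*(i) $\big(1+O((\log NT)^{-1/3})\big)\sigma_1^2m_1m_2$ as $NT\to\infty$, with a numerical implied constant;*

*(ii) $2\,\mathrm{Tr}(\Theta^{-1}\Theta_{\sigma^2})$, as soon as $NT\ge5$.*

## 5. Lower bound on a compact set

This section is independent of Theorem 1. Let $A$ be a compact interval of positive length, and let $\|\cdot\|$ be the norm of $\mathbb L^2(\mathbf I,dt\,dx)$. For positive integers $\beta_1,\beta_2$ and for $R_1,R_2>0$, let $\mathcal W$ be the set of smooth drifts, bounded together with their derivatives, such that $\|\partial_t^{\beta_1}b\|\le R_1$ and $\|\partial_x^{\beta_2}b\|\le R_2$. Define $\bar\beta$ by $2/\bar\beta=1/\beta_1+1/\beta_2$.

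**Proposition 2.** *Let $\sigma$ be continuous and locally Lipschitz in $x$, uniformly in $t\le T$, with $0<\sigma_0^2\le\sigma^2\le\sigma_1^2$. There is $c>0$ such that, for all $N$ and all estimators $T_N$,*

$$\sup_{b\in\mathcal W}\mathbb E_b\|T_N-b_{\mathbf I}\|^2\ge cN^{-2\bar\beta/(2\bar\beta+2)}.$$

This implies [5, Theorem 3], whose class contains $\mathcal W$. The proof is a standard use of the method of Assouad [2] (see also Tsybakov [14, Chapter 2]). It needs neither localized test functions nor the Varshamov–Gilbert lemma.

## 6. Concluding remarks

The proof of Theorem 1 separates the roles of (2) and (3). Truncation alone controls the variance. The stability condition serves only to make truncation rare.

The stochastic integrals enter only through their mean and covariance. Independence of the paths is essential, so the argument does not cover the correlated model of [6]. We do not treat the model selection result [5, Theorem 2], which calls for deviation bounds.

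## 7. Proofs

### 7.1. Proof of Theorem 1

Set

$$V_i=\frac1L\int_\epsilon^T(ff^\top)(t,X_i(t))\,dt,\qquad M_i=\frac1{\sqrt L}\int_\epsilon^T(\sigma f)(t,X_i(t))\,dW_i(t),$$

and $V=\sum_iV_i=n\widehat\Theta/L$, $M=\sum_iM_i$. The pairs $(M_i,V_i)$ are i.i.d. and satisfy

$$\mathbb EM_i=0,\qquad \mathbb E(M_iM_i^\top)\preceq\sigma_1^2\,\mathbb EV_i,\qquad 0\preceq V_i\preceq\mathrm{Id}.\tag{5}$$

The first two properties hold because $\sigma f$ is bounded and by the Itô isometry. For the third, the Cauchy–Schwarz inequality in $k$ and the orthonormality of the $\varphi_j$ give

$$y^\top V_iy=\frac1L\int_\epsilon^T\Big(\sum_k\psi_k(X_i(t))\sum_jy_{jk}\varphi_j(t)\Big)^2dt\le\sum_k\int_\epsilon^T\Big(\sum_jy_{jk}\varphi_j(t)\Big)^2dt=|y|^2.$$

Put $\tau=\log n/(2\mathfrak c_r)$. By (2) and (3), and since $3\log(3/2)-1<2/9$ and $r>7$,

$$\Lambda=\{V\succeq\tau\,\mathrm{Id}\},\qquad \mathbb EV\succeq2\tau\,\mathrm{Id},\qquad \tau\ge36\log n.\tag{6}$$

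We use two lemmas, proved in Section 7.2.

**Lemma 1.** *For independent pairs $(M_i,V_i)$ satisfying (5), and for $s>1/2$,*

$$\mathbb E\big[M^\top(V+s^2\mathrm{Id})^{-1}M\big]\le\frac{2s+1}{2s-1}\Big(1+\frac1{s^2}\Big)\sigma_1^2D.$$

**Lemma 2.** *For i.i.d. matrices $0\preceq V_i\preceq\mathrm{Id}$ with $\mathbb EV\succeq2\tau\,\mathrm{Id}$, and for every $i$,*

$$\mathbb P\big(\lambda_{\min}(V-V_i)<\tau\big)\le2De^{-\tau/7}.$$

By (1), $\widehat C=\langle f,b_{\mathbf I}\rangle_N+\sqrt L\,M/n$. On $\Lambda$, the estimator $\widehat b_{\mathbf m}$ is therefore the $\langle\cdot,\cdot\rangle_N$-orthogonal projection of $b_{\mathbf I}$ on $\mathcal S_{\mathbf m}$ plus the function $f^\top V^{-1}M/\sqrt L\in\mathcal S_{\mathbf m}$. Pythagoras' theorem gives

$$\|\widetilde b_{\mathbf m}-b_{\mathbf I}\|_N^2=\inf_{h\in\mathcal S_{\mathbf m}}\|h-b_{\mathbf I}\|_N^2\,\mathbf 1_\Lambda+\frac1nM^\top V^{-1}M\,\mathbf 1_\Lambda+\|b_{\mathbf I}\|_N^2\,\mathbf 1_{\Lambda^c}.\tag{7}$$

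*Bias.* The first term has expectation at most $\inf_{h\in\mathcal S_{\mathbf m}}\|h-b_{\mathbf I}\|_p^2$.

*Variance.* On $\Lambda$ we have $V+s^2\mathrm{Id}\preceq(1+s^2/\tau)V$, hence

$$M^\top V^{-1}M\,\mathbf 1_\Lambda\le(1+s^2/\tau)\,M^\top(V+s^2\mathrm{Id})^{-1}M.\tag{8}$$

Lemma 1 with $s=3$, together with (6), yields

$$\mathbb E\big[M^\top V^{-1}M\,\mathbf 1_\Lambda\big]\le\frac{14}9\Big(1+\frac1{4\log n}\Big)\sigma_1^2D.$$

If $n\ge e$, this is at most $\frac{35}{18}\sigma_1^2D\le2\sigma_1^2D$. If $n<e$, then $D\le2$ and it is at most $2\sigma_1^2D+\sigma_1^2/\log n_0$.

*Truncation.* Since $V-V_i\preceq V$, the event $\Lambda^c$ is contained in $\{\lambda_{\min}(V-V_i)<\tau\}$, which is independent of $X_i$. By Lemma 2, (6) and $D\le n$,

$$\mathbb E\big[\|b_{\mathbf I}\|_N^2\mathbf 1_{\Lambda^c}\big]\le\frac1n\sum_{i=1}^N\mathbb E\Big[\int_\epsilon^Tb_{\mathbf I}^2(t,X_i(t))\,dt\Big]\,2De^{-\tau/7}\le\frac{2\|b_{\mathbf I}\|_p^2}{n^4}.$$

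Inserting the three bounds in (7) proves the theorem. □

### 7.2. Proofs of the lemmas

**Proof of Lemma 1.** Set

$$G=V+s^2\mathrm{Id},\qquad a=G^{-1}M,\qquad Q=M^\top a=a^\top Ga,$$

$$G_i=G-V_i,\qquad u_i=G_i^{-1}M_i,\qquad q_i=M_i^\top u_i=u_i^\top G_iu_i.$$

We must bound $\mathbb EQ$, which is finite since $Q\le|M|^2/s^2$. Note that

$$V_i\preceq\mathrm{Id}\preceq s^{-2}G_i.\tag{9}$$

Multiplying the identity $G_ia=M-V_ia$ by $u_i^\top$ gives

$$M_i^\top a=M_i^\top G_i^{-1}(M-M_i)+q_i-u_i^\top V_ia.$$

The first term on the right has mean zero, because $M_i$ is centered and independent of $(G_i,M-M_i)$. For the last term, Young's inequality and (9) give

$$|u_i^\top V_ia|\le\frac s2\,u_i^\top V_iu_i+\frac1{2s}\,a^\top V_ia\le\frac{q_i+a^\top V_ia}{2s}.$$

Summing over $i$ and using $a^\top Va\le Q$, we obtain

$$\Big(1-\frac1{2s}\Big)\mathbb EQ\le\Big(1+\frac1{2s}\Big)\sum_i\mathbb Eq_i.\tag{10}$$

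By (9), $G\preceq(1+s^{-2})G_i$, so $G_i^{-1}\preceq(1+s^{-2})G^{-1}$. As $G_i$ is independent of $(M_i,V_i)$, (5) gives

$$\mathbb Eq_i=\mathrm{Tr}\big(\mathbb E(G_i^{-1})\,\mathbb E(M_iM_i^\top)\big)\le\sigma_1^2\,\mathbb E\,\mathrm{Tr}(G_i^{-1}V_i)\le\sigma_1^2(1+s^{-2})\,\mathbb E\,\mathrm{Tr}(G^{-1}V_i).$$

Since $\sum_i\mathrm{Tr}(G^{-1}V_i)=\mathrm{Tr}(G^{-1}V)\le D$, the lemma follows from (10). □

**Proof of Lemma 2.** By symmetry we may take $i=N$. Let $S_k=V_1+\dots+V_k$ and $S_0=0$. Lemma 3 (Section 8), independence and $\mathbb EV_k\succeq(2\tau/N)\mathrm{Id}$ give

$$\mathbb E\,\mathrm{Tr}\,e^{-S_k}\le\mathbb E\,\mathrm{Tr}\big[e^{-S_{k-1}}\big(\mathrm{Id}-\tfrac47\mathbb EV_k\big)\big]\le e^{-8\tau/(7N)}\,\mathbb E\,\mathrm{Tr}\,e^{-S_{k-1}}.$$

Iterating and applying Markov's inequality,

$$\mathbb P\big(\lambda_{\min}(S_{N-1})<\tau\big)\le e^\tau\,\mathbb E\,\mathrm{Tr}\,e^{-S_{N-1}}\le De^{-\tau/7}e^{8\tau/(7N)}.$$

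Finally, $V\preceq N\,\mathrm{Id}$ forces $2\tau\le N$, so the last factor is at most $e^{4/7}<2$. □

### 7.3. Proofs of the complements

**Proof of Proposition 1.** Only the variance term changes. For (i), take $s=\tau^{1/3}$ in (8) and in Lemma 1.

For (ii), keep the notation of the proof of Lemma 1, with $s=3$. Put $H=\mathbb E(G_1^{-1})$ and $\Gamma=\mathbb EV=n\Theta/L$. The Itô isometry gives $\sum_i\mathbb Eq_i=(n/L)\,\mathrm{Tr}(H\Theta_{\sigma^2})$.

Fix $y\in\mathbb R^D$ and let $z=G^{-1}y$, $z_i=G_i^{-1}y$. Then $z_i=z+G_i^{-1}V_iz$, so

$$|V_i^{1/2}z_i|=\big|(\mathrm{Id}+V_i^{1/2}G_i^{-1}V_i^{1/2})V_i^{1/2}z\big|\le\tfrac{10}9|V_i^{1/2}z|.$$

Write $\kappa=(10/9)^2$. By Jensen's inequality, independence, and $z^\top Vz\le y^\top G^{-1}y\le y^\top G_1^{-1}y$,

$$y^\top H\Gamma Hy\le\mathbb E(z_1^\top\Gamma z_1)=\sum_i\mathbb E(z_i^\top V_iz_i)\le\kappa\,\mathbb E(z^\top Vz)\le\kappa\,y^\top Hy.$$

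Thus $\Gamma\preceq\kappa H^{-1}$, that is, $H\preceq\kappa\Gamma^{-1}$. Hence $\sum_i\mathbb Eq_i\le\kappa\,\mathrm{Tr}(\Theta^{-1}\Theta_{\sigma^2})$. We conclude by (8) and (10), since $\frac75\kappa\big(1+\frac1{4\log5}\big)<2$. □

**Proof of Proposition 2.** Let $\alpha=\bar\beta/(\bar\beta+1)$ and $m_k=\lceil N^{\alpha/(2\beta_k)}\rceil$ for $k\in\{1,2\}$. Then $N^{1-\alpha}\le D\le4N^{1-\alpha}$. Write $A=[a_0,a_1]$ and let $|\mathbf I|$ be the area of $\mathbf I$. Enumerate as $g_1,\dots,g_D$ the functions on $\mathbb R^+\times\mathbb R$

$$\frac2{\sqrt{|\mathbf I|}}\cos\Big(2\pi j\frac{t-\epsilon}{T-\epsilon}\Big)\cos\Big(2\pi k\frac{x-a_0}{a_1-a_0}\Big),\qquad 1\le j\le m_1,\ \ 1\le k\le m_2.$$

They are orthonormal in $\mathbb L^2(\mathbf I)$. For $\theta\in\{0,1\}^D$, set $b_\theta=\eta\sum_\ell\theta_\ell g_\ell$ with $\eta=\delta/\sqrt N$. The derivatives $\partial_t^{\beta_1}g_\ell$ are orthogonal, so

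$$\|\partial_t^{\beta_1}b_\theta\|^2\le\eta^2D\Big(\frac{2\pi m_1}{T-\epsilon}\Big)^{2\beta_1}\le4\delta^2\Big(\frac{4\pi}{T-\epsilon}\Big)^{2\beta_1},$$

and likewise in $x$. Thus every $b_\theta$ lies in $\mathcal W$ for some $\delta>0$ independent of $N$.

Let $\mathbb P_\theta$ be the law of the sample under $b_\theta$. If $\theta$ and $\theta'$ differ only at $\ell$, Girsanov's theorem (see [9]) gives the Kullback–Leibler divergence

$$K(\mathbb P_\theta,\mathbb P_{\theta'})=\frac{N\eta^2}2\,\mathbb E_\theta\int_0^T\frac{g_\ell^2}{\sigma^2}(t,X_1(t))\,dt\le\frac{2\delta^2T}{\sigma_0^2|\mathbf I|}.$$

Decrease $\delta$ so that this is at most $1/2$. Pinsker's inequality then gives $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge1/2$.

Let $Y_\ell=\int_{\mathbf I}T_Ng_\ell$. Since $Y_\ell^2+(Y_\ell-\eta)^2\ge\eta^2/2$,

$$\mathbb E_\theta(Y_\ell-\eta\theta_\ell)^2+\mathbb E_{\theta'}(Y_\ell-\eta\theta'_\ell)^2\ge\eta^2/4.$$

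Averaging over $\theta$, summing over $\ell$ and using Bessel's inequality, we get

$$\max_\theta\mathbb E_\theta\|T_N-b_\theta\|^2\ge D\eta^2/8\ge\delta^2N^{-\alpha}/8.\qquad\square$$

## 8. Appendix: a trace inequality

**Lemma 3.** *If $S$ is symmetric and $0\preceq U\preceq\mathrm{Id}$, then $\mathrm{Tr}\,e^{-S-U}\le\mathrm{Tr}\big[e^{-S}(\mathrm{Id}-\frac47U)\big]$.*

The Golden–Thompson inequality would give this with $1-1/e$ in place of $4/7$. The weaker constant needs only the spectral theorem.

**Proof.** For real $\lambda,\mu$ and $d=\mu-\lambda$, convexity of the exponential and Taylor's formula give

$$de^{-\mu}\le e^{-\lambda}-e^{-\mu},\tag{11}$$

$$de^{-\lambda}-(e^{-\lambda}-e^{-\mu})=d^2\int_0^1(1-t)\,e^{-(1-t)\lambda-t\mu}\,dt\le d^2\Big(\frac{e^{-\lambda}}3+\frac{e^{-\mu}}6\Big).\tag{12}$$

Let $(v_j)$ and $(w_k)$ be orthonormal eigenbases of $S$ and $S+U$, with eigenvalues $\lambda_j$ and $\mu_k$. Put $\pi_{jk}=(v_j^\top w_k)^2$ and $d_{jk}=\mu_k-\lambda_j$. Since $v_j^\top Uw_k=d_{jk}\,v_j^\top w_k$, Parseval's identity gives, for $q\in\{0,1,2\}$,

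$$\sum_k\pi_{jk}d_{jk}^q=v_j^\top U^qv_j,\qquad \sum_j\pi_{jk}d_{jk}^q=w_k^\top U^qw_k.$$

Write $[g]=\sum_{j,k}\pi_{jk}\,g(\lambda_j,\mu_k)$, and set $P=\mathrm{Tr}(e^{-S}U)$ and $\Delta=\mathrm{Tr}\,e^{-S}-\mathrm{Tr}\,e^{-S-U}$. From $U^2\preceq U$ and (11),

$$[d^2e^{-\lambda}]\le[de^{-\lambda}]=P,\qquad [d^2e^{-\mu}]\le[de^{-\mu}]\le[e^{-\lambda}-e^{-\mu}]=\Delta.$$

Applying $[\,\cdot\,]$ to (12) gives $P-\Delta\le P/3+\Delta/6$, that is, $\Delta\ge\frac47P$. □
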